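# The Sim-to-real Exponent of a Simulator Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In sim-to-real transfer, a policy is trained on a class of simulators and deployed in an unknown member of the class. Existing bounds on the sim-to-real gap assume that mistakes can be undone, for instance through a bounded diameter. We determine the optimal gap without any such assumption. For every class of MDPs on fixed finite state and action spaces, with a geometric horizon of mean $H$, an explicit formula gives the optimal gap up to factors polylogarithmic in $H$. When the simulator is described by polynomial equations and inequalities in its parameters, the optimal gap is $\tilde\Theta(H^\alpha)$ for a rational number $\alpha$ that can be computed from this description. Every rational number in $[0,1]$ occurs. In particular, it is decidable whether zero-shot transfer is possible. The average gap of domain randomization also has a computable rational exponent. On a finite class, domain randomization has gap $O(\log H)$ unless every policy has linear gap. The same exponents hold for a fixed horizon under a condition weaker than bounded diameter.

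## 1 Introduction

Collecting experience on a physical system is slow and risky, so reinforcement learning (RL) agents are often trained in simulation. Since the physical parameters are unknown, *domain randomization* draws them afresh in each training episode (Tobin et al., 2017; Peng et al., 2018). The resulting policy is deployed without further training.

Chen et al. (2022) formalized this procedure. They model the simulator as a class of MDPs containing the real world, and measure a policy by its *sim-to-real gap*, its loss over $H$ steps against the optimal policy for the real world. Their bounds are polylogarithmic in $H$ for separated finite classes and $\tilde O(\sqrt H)$ for general finite classes, with an extension to smooth infinite classes. All of these bounds require every state to be quickly reachable from every other, and they give a class without this property on which the gap is linear.

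A robot can fall, break a part or drop an object, so real tasks often violate this requirement. Transfer may still succeed, because a policy can probe the system before doing anything irreversible. This leaves the basic question open: *for which simulator classes is zero-shot transfer possible, and how small can the gap be?*

We answer this question, as a function of the horizon, for finite state and action spaces. Our contributions are the following.

- We define the *transfer coefficient* of a class and prove that it equals the optimal gap up to polylogarithmic factors. The class is arbitrary. It may contain traps, transitions of vanishing probability, and simulators that cannot be told apart.
- We show that every semialgebraic class has a rational, computable *sim-to-real exponent*. More generally, one can decide whether any proposed semialgebraic bound on the gap is achievable up to logarithmic factors, even if the bound depends on the true parameter.
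- We show that the average gap of domain randomization has a rational, computable exponent. For finite classes we prove a dichotomy between logarithmic and linear gap.
- We show that all rational exponents in $[0,1]$ occur, and that the possibility of transfer is undecidable when states are hidden.

The general results use a geometric horizon, which is the same as discounting. Section 5.4 treats fixed horizons. Our constants are exponential in the numbers of states and actions, so our bounds do not replace those of Chen et al. when these spaces are very large.

## 2 Related Work

**Sim-to-real Theory.** Following Chen et al. (2022), Hu et al. (2023) study partially observed linear systems. Mutti and Tamar (2024) study separated finite classes with repeated resets, and Fickinger et al. (2026) study randomization fitted to offline data. Hutter (2002) shows that a Bayes-optimal policy for a countable class is asymptotically optimal whenever some policy is. That result does not determine which classes have such a policy.

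**Classification of Regret Rates.** Finite partial monitoring games have minimax regret $0$, $\tilde\Theta(\sqrt H)$, $\Theta(H^{2/3})$ or $\Theta(H)$ (Bartók et al., 2014). Other exponents occur with infinitely many outcomes (Lattimore, 2022). The decision-estimation coefficient gives upper and lower bounds for general model classes (Foster et al., 2021; 2023). It is the closest antecedent of our coefficient, and we borrow its idea of maximizing over local neighborhoods of models. In all these settings the environment restarts after every decision. For a single trajectory, the classical results of Agrawal et al. (1989), Graves and Lai (1997) and Jaksch et al. (2010) assume recurrence or communication.

**Multiple-environment MDPs.** Raskin and Sankur (2014) and Chatterjee et al. (2025) decide whether one policy can satisfy a parity objective with probability arbitrarily close to one in each of finitely many arbitrary MDPs. This is the closest work that allows irreversible actions, and Theorem 1 is a counterpart for the gap. Our other results concern infinite classes, where fractional exponents appear.

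**Algebraic Methods for Stochastic Games.** Bewley and Kohlberg (1976) use real algebra to show that the discounted value of a stochastic game has an expansion in rational powers. Their value solves a finite system of polynomial conditions. A learning policy has infinitely many knowledge states, so our main work is to find a finite formula that approximates its gap. The use of forest formulas to compare perturbed chains goes back to Freidlin and Wentzell (1984); see also Solan (2003).

## 3 Preliminaries

### 3.1 MDPs with a Geometric Horizon

The state space $\mathcal S$ and action space $\mathcal A$ have sizes $S$ and $A$. We write $x=(s,a)$ for a state-action pair. An MDP $\mathcal M_\theta$ has transitions $P_\theta(s'|x)$, rewards $R_\theta(x)\in[0,1]$ and initial state $s_1$.

After each transition, the episode ends with probability $1/H$, where $H\ge3$ is real. Its length $T$ therefore has mean $H$. Put $\gamma=1-1/H$. Policies are randomized and may depend on $H$ and on all past states and actions. A mixture of policies is again a policy.

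Let $V^\pi_\theta$ and $V^*_\theta$ be the expected total rewards of $\pi$ and of an optimal policy. The *cost* of a pair is
$$c_\theta(s,a)=V^*_\theta(s)-R_\theta(s,a)-\gamma\sum_{s'}P_\theta(s'|s,a)V_\theta^*(s')\in[0,H].$$
By telescoping,
$$\operatorname{Gap}_\theta(\pi):=V_\theta^*(s_1)-V_\theta^\pi(s_1)=\mathbb E^\pi_\theta\sum_{t\le T}c_\theta(s_t,a_t).\tag{1}$$

### 3.2 Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We always take the coefficients to be rational. A function is semialgebraic if its graph is. This covers polynomials, ratios, roots, clipping and case distinctions.

## 4 Formulation

### 4.1 Sim-to-real Transfer and Domain Randomization

A simulator class is a family $\{\mathcal M_\theta\}_{\theta\in\mathcal U}$ with common $\mathcal S$, $\mathcal A$ and $s_1$. The real world is an unknown member. The class is *semialgebraic* if $\mathcal U\subseteq\mathbb R^d$ and $\theta\mapsto(P_\theta,R_\theta)$ are semialgebraic.

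For the uniform distribution $\nu$ on $\mathcal U$, when it is defined, put
$$\operatorname{Gap}^*(H)=\inf_\pi\sup_{\theta\in\mathcal U}\operatorname{Gap}_\theta(\pi),\qquad \operatorname{Gap}^{\rm DR}(H)=\inf_\pi\int\operatorname{Gap}_\theta(\pi)\,d\nu(\theta).$$
The domain randomization oracle returns a policy $\pi^*_{\rm DR}$ attaining the second infimum.

In Chen et al. (2022) the reward does not depend on $\theta$. We also allow unobserved rewards that do. Structured bandits and stochastic partial monitoring with finitely many actions and observations are then special cases, with the last observation as the state.

### 4.2 The Transfer Coefficient

**Cells.** A *cell* $Q=(n,\xi)$ consists of resolutions $n_x\in[1,H]$ and centers $\xi_{x,s'}\in\mathbb R$. We write $\theta\in Q$ if $\theta\in\mathcal U$ and
$$\left|\sqrt{P_\theta(s'|x)}-\xi_{x,s'}\right|\le n_x^{-1/2}\quad\text{for all }x,s'.$$
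Roughly, these are the simulators that remain plausible after $n_x$ samples of each pair $x$. A transition $(x,s')$ is *regular* if $\xi_{x,s'}\ge3n_x^{-1/2}$, and *rare* otherwise. Put $\kappa_Q(x,s')=1/n_x$ for regular transitions and $\kappa_Q(x,s')=1$ for rare ones.

**Rounds.** Fix a cell $Q$, a set $F\subset\mathcal S$ and a state $s\notin F$. A *round* starts at $s$. Each transition $(x,s')$ *interrupts* it with probability $\kappa_Q(x,s')$. The round ends at an interruption, on arrival in $F$, or when the episode ends.

For a stationary policy $\sigma$, let $\mu_\theta^\sigma(x)$ be the expected number of plays of $x$ during a round in $\mathcal M_\theta$. For a cost vector $\ell\ge0$, define
$$\operatorname{Val}_{F,s,Q}(\ell)=\sup_{\theta\in Q}\ \min_\sigma\sum_x\mu_\theta^\sigma(x)\ell(x),$$
with $\sup\emptyset=0$. The minimum is the value of a known MDP, so a deterministic $\sigma$ attains it.

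**Definition 1 (Transfer Coefficient).** A *weight* is a function $w:\mathcal U\to[0,1]$. Write
$$w^{Q,x,s'}(\theta)=w(\theta)\,\mathbf 1\{\theta\in Q\}\,P_\theta(s'|x).$$
Set $\Gamma_F(s,w)=0$ if $s\in F$. Otherwise set $\Gamma_F(s,w)=\sup_Q\operatorname{Val}_{F,s,Q}(\ell_Q)$, where
$$\ell_Q(x)=\sup_{\theta\in Q}w(\theta)c_\theta(x)+\sum_{s'}\kappa_Q(x,s')\,\Gamma_{F\cup\{s\}}\big(s',w^{Q,x,s'}\big).\tag{2}$$

The first term of (2) is the largest plausible cost of playing $x$. The second prices what follows an interruption, up to a possible return to $F\cup\{s\}$. Each level of the recursion adds a state to $F$. Its depth is therefore at most $S$, whatever the horizon.

## 5 Main Results

We consider finite, semialgebraic and arbitrary classes in turn. No diameter, separation or smoothness condition is imposed. The notation $\tilde\Theta$ hides constants and powers of $\log H$ that depend on the class.

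### 5.1 Finite Simulator Class

**Theorem 1.** *For every finite class, either $\operatorname{Gap}^*(H)=\Omega(H)$, or*
$$\max_{\theta\in\mathcal U}\operatorname{Gap}_\theta(\pi^*_{\rm DR})=O(\log H).$$
*The constants depend on the class.*

Thus domain randomization has logarithmic gap on every finite class on which any method has sublinear gap. The proof is in Appendix E.

### 5.2 Semialgebraic Simulator Class

With continuous parameters, rates between these two extremes appear. The next theorem is our main result.

**Theorem 2.** *For every semialgebraic class there are a rational number $\alpha\in[0,1]$ and constants $c,C>0$ such that, for all large $H$,*
$$cH^\alpha\le1+\operatorname{Gap}^*(H)\le CH^\alpha\log^{2S}H.$$
*An algorithm computes $\alpha$ from the description of the class.*

Sublinear gap is achievable exactly when $\alpha<1$, so this property is decidable. Whenever transfer is possible, the loss per step decays polynomially. Rates such as $H/\log H$ or $H^{1/\sqrt2}$ never occur.

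The same structure governs domain randomization.

**Theorem 3.** *Suppose also that $\mathcal U\subseteq[0,1]^d$ has positive volume. There is a rational number $\beta\in[0,\alpha]$, computable from the description of the class, such that*
$$1+\operatorname{Gap}^{\rm DR}(H)=\tilde\Theta(H^\beta).$$

Both theorems are proved in Appendix D. The next two results, proved in Appendix G, show that the set of exponents cannot be reduced and that observing the state is essential.

**Proposition 1.** *Every rational $\alpha\in[0,1]$ is the exponent of a semialgebraic class with one parameter, at most four states and at most three actions.*

**Proposition 2.** *For classes of two finite partially observed MDPs, it is undecidable whether $\operatorname{Gap}^*(H)=o(H)$. Here the benchmark policy knows the simulator but not its hidden state.*

### 5.3 Arbitrary Simulator Class

Theorem 2 rests on the following characterization.

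**Theorem 4.** *There are $c,C>0$, depending only on $S$ and $A$, such that for every class, every weight $w$ and every $H\ge3$,*
$$c\,\Gamma_\emptyset(s_1,w)\ \le\ \inf_\pi\sup_{\theta\in\mathcal U}w(\theta)\operatorname{Gap}_\theta(\pi)\ \le\ C\log^{2S}(H)\,\Gamma_\emptyset(s_1,w)+C.$$

The choice $w=1$ characterizes $\operatorname{Gap}^*(H)$. Other weights test bounds that depend on the real world, for example through its diameter or its action gaps.

**Corollary 1.** *Given a semialgebraic class and a semialgebraic function $B(\theta,H)\ge1$, an algorithm decides which of the following holds for all large $H$.*

1. *Some policy has $\operatorname{Gap}_\theta(\pi)\le O(\log^{2S}H)\,B(\theta,H)$ for all $\theta$.*
2. *For a fixed $\delta>0$, every policy has $\operatorname{Gap}_\theta(\pi)\ge H^\delta B(\theta,H)$ for some $\theta$.*

The difficulty of an infinite class is also witnessed by boundedly many simulators.

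**Corollary 2.** *For every class and every $H\ge3$, there is a subclass $\mathcal U'$ of at most $(3S^2A)^S$ simulators such that*
$$\operatorname{Gap}^*_{\mathcal U}(H)\le C\log^{2S}(H)\operatorname{Gap}^*_{\mathcal U'}(H)+C,$$
*where $C$ depends only on $S$ and $A$.*

Theorem 4 and Corollary 2 are proved in Appendix C, and Corollary 1 in Appendix D.

### 5.4 Fixed Horizon

Let $V^*_{\theta,t}$ be the optimal value over exactly $t$ steps.

**Assumption 1 (Bounded Transients).** There are a constant $D$ and functions $g_\theta:\mathcal S\to[0,1]$ such that $|V^*_{\theta,t}(s)-tg_\theta(s)|\le D$ for all $\theta,s,t$.

This holds when the diameter is bounded (Chen et al., 2022, Lemma 2). It holds for each single finite MDP (Brown, 1965), and hence for every finite class. It also holds for bandits and partial monitoring, and for the irreversible classes used to prove Proposition 1.

**Theorem 5.** *Under Assumption 1, Theorems 1–3 hold for episodes of exactly $H$ steps, with the same exponents. When $\alpha<1$, the lower bound of Theorem 2 loses at most a factor $O(\log H)$.*

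The proof is in Appendix F.

## 6 Proof Overview

We treat the worst-case and average gaps together. Let $\|\cdot\|$ be either the supremum norm on $\mathcal U$ or the norm of $L^1(\nu)$. In the second case all weights are measurable.

Let $J_F(\pi,s)$ be the function of $\theta$ giving the expected cost of $\pi$, started at $s$, until it reaches $F$ or the episode ends. It vanishes if $s\in F$. Define
$$G_F(s,w)=\inf_\pi\|w\,J_F(\pi,s)\|.$$
By (1), $G_\emptyset(s_1,1)$ is $\operatorname{Gap}^*(H)$ or $\operatorname{Gap}^{\rm DR}(H)$, according to the norm.

For $s\notin F$, put $\Phi(Q)=\operatorname{Val}_{F,s,Q}(\ell^G_Q)$, where
$$\ell_Q^G(x)=\|w\mathbf 1_Q\,c_{\cdot}(x)\|+\sum_{s'}\kappa_Q(x,s')\,G_{F\cup\{s\}}\big(s',w^{Q,x,s'}\big).$$
We suppress the dependence of $\Phi$ on $(F,s,w)$. The two lemmas below say that $G$ approximately satisfies the recursion defining $\Gamma$. Their constants depend only on $S$, $A$ and any displayed subscript.

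### 6.1 Reducing a Policy to a Round

**Lemma 1.** *For every cell $Q$ and policy $\pi$, $\ \Phi(Q)\le C\,\|w\mathbf 1_QJ_F(\pi,s)\|$.*

During one round a policy learns little about which member of $Q$ it faces. Closeness in total variation is not enough to exploit this, because a very unlikely event may lead to a trap. We instead construct one measure on histories that is dominated pointwise, up to a constant, under every simulator in the cell. This gives multiplicative control even of very unlikely events.

### 6.2 The Construction of the Base Policy

A *grid* of resolution $n$ and shift $z\in[0,1)^{S^2A}$ is the set of cells $(n,\xi)$ with $\xi_{x,s'}\in n_x^{-1/2}(z_{x,s'}+\mathbb Z)$. Call $n$ *dyadic* if its entries are powers of two in $[1,H]$.

**Lemma 2.** *Let $\mathcal Q$ be the union of one grid for each dyadic $n$, with arbitrary shifts. For every $K\ge0$,*
$$G_F(s,w)\le H^{-K}+C_K\log^2H\cdot\begin{cases}\max_{Q\in\mathcal Q}\Phi(Q)&\text{for the supremum norm},\\ \sum_{Q\in\mathcal Q}\Phi(Q)&\text{for the }L^1\text{ norm}.\end{cases}$$

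The base policy chooses a cell from its data and plays a round. After an interruption, it hands control to a policy for the smaller problem in which returning to $s$ ends the task. If it never returns, the smaller problem accounts for the remaining cost. If it does return, it begins again with more data. We show that it begins again only $O(\log^2H)$ times in expectation. The argument never requires a return to be possible, which is why no diameter assumption is needed.

Iterating the two lemmas $S$ times proves Theorem 4. The resulting formula has a size independent of $H$, so it is a semialgebraic function of $H$ when the class is semialgebraic. Such functions grow like rational powers.

## 7 Conclusion

For finite state and action spaces, one formula determines the optimal sim-to-real gap of every simulator class up to polylogarithmic factors. For semialgebraic classes it yields a computable rational exponent, and a related formula does the same for the average gap of domain randomization.

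We have not determined the worst-case gap of domain randomization on a general continuous class. We also do not know whether Assumption 1 can be removed from Theorem 5, or whether the power of the logarithm must grow with $S$.

## A Additional Preliminaries

### A.1 Standard Facts

**Fact 1** (Basu et al., 2006).

(a) Every set defined by a first-order formula over the ordered field of reals is semialgebraic, and the truth of a sentence is decidable. In particular, finite-valued suprema of semialgebraic functions over semialgebraic families of sets are semialgebraic.

(b) In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

(c) An eventually positive semialgebraic function of $H$ is asymptotic to $aH^\alpha$ for some $a>0$ and rational $\alpha$.

The exponent in (c) is computable. Enumerate the rationals $\alpha$, and use (a) to decide whether the function is eventually within a constant factor of $H^\alpha$.

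**Fact 2** (Forest formula; Freidlin and Wentzell, 1984; Pitman and Tang, 2018). Let $L$ be a nonnegative $r\times r$ matrix whose row deficits $1-\sum_vL_{uv}$ are positive. Each entry of $(I-L)^{-1}$ is a ratio of two fixed polynomials in the deficits and the off-diagonal entries of $L$. Both polynomials have nonnegative coefficients and degree at most $r$.

Consequently, changing each of these variables by a factor in $[1/\lambda,\lambda]$ changes each entry of the inverse by a factor in $[\lambda^{-2r},\lambda^{2r}]$.

**Fact 3.** The mean $\hat p$ of $N$ independent Bernoulli$(p)$ variables satisfies
$$\Pr\big(|\sqrt{\hat p}-\sqrt p|\ge\epsilon\big)\le2e^{-N\epsilon^2}.$$
This follows from the Chernoff bound and $\operatorname{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

### A.2 Stability of Rounds

**Lemma 3.** *Let $\theta,\theta'\in Q$, and let $\sigma$ be a stationary, possibly randomized, policy.*

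*(a) A regular transition has $n_x\ge4$ and $P_\theta(s'|x)\le4P_{\theta'}(s'|x)$. A rare transition has $P_\theta(s'|x)\le16/n_x$. The interruption probability $k_\theta(x)=\sum_{s'}P_\theta(s'|x)\kappa_Q(x,s')$ lies in $[1/n_x,16S/n_x]$.*

*(b) $\mu_\theta^\sigma(x)\le C\mu_{\theta'}^\sigma(x)$ for every $x$.*

*(c) Suppose each selection of $x$ aborts the round, before the transition, with probability $\epsilon_x\le1/n_x$. Then the expected number of selections of $x$ is at least $\mu_\theta^\sigma(x)/C$.*

*Proof.* Put $\delta=n_x^{-1/2}$. Both square-root probabilities lie in $[\xi_{x,s'}-\delta,\xi_{x,s'}+\delta]$. For a regular transition they are at least $2\delta$ and have ratio at most $2$. For a rare transition they are at most $4\delta$. Every $\kappa_Q(x,s')$ is at least $1/n_x$, and every term of $k_\theta(x)$ is at most $16/n_x$. This proves (a).

We have $\mu_\theta^\sigma(u,a)=(I-L)^{-1}_{su}\,\sigma(a|u)$, where for $u,v\notin F$,
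$$L_{uv}=\gamma\sum_a\sigma(a|u)P_\theta(v|u,a)\big(1-\kappa_Q((u,a),v)\big).$$
Only regular transitions contribute to $L$. The deficit of row $u$ is the $\sigma$-average, over $x=(u,a)$, of
$$\frac1H+\gamma k_\theta(x)+\gamma\sum_{v\in F}P_\theta(v|x)\big(1-\kappa_Q(x,v)\big).\tag{3}$$
By (a), replacing $\theta$ with $\theta'$ changes entries and deficits by a factor of at most $16S$. Fact 2 gives (b).

For (c), every pair contributing to $L$ has $n_x\ge4$, so aborting multiplies its contribution by at least $3/4$. Expression (3) is at least $1/n_x$, so aborting at most doubles each deficit. Apply Fact 2 again. ∎

## B Omitted Proofs in Section 6

### B.1 Proof of Lemma 1

Assume $Q$ is nonempty. Fix $\bar\theta\in Q$ and write $p=P_{\bar\theta}$.

**Step 1: a measure on histories.** Run one round of $\pi$ in $\mathcal M_{\bar\theta}$. Let $N_x$ count the completed plays of $x$, and let $N_{x,s'}$ count those leading to $s'$. Define
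$$Z_{x,s'}=N_{x,s'}-N_xp(s'|x),\qquad W_x=\frac{N_x}{n_x}+\sum_{s':\,(x,s')\text{ regular}}\frac{Z_{x,s'}^2}{n_xp(s'|x)}.$$
Abort the round, before the transition, if $\pi$ selects a pair $x$ with $W_x\ge2S$.

For $h=(x_1,\dots,x_t)$, let $m(h)$ be the probability that this process makes at least $t$ selections and that the first $t$ form $h$. An aborting selection counts as a selection. Let $\mu(x)$ be the sum of $m(h)$ over all $h$ ending in $x$, and let $b(x)$ be the probability of aborting at $x$.

**Step 2: comparison with a stationary policy.** Each $Z_{x,s'}$ is a martingale whose increment at a play of $x$ has variance at most $p(s'|x)$. A completed play of $x$ therefore increases $W_x$ by at most $(1+S)/n_x\le2S/n_x$ in conditional expectation. By Fatou's lemma, the final value of $W_x$ has mean at most $2S\mu(x)/n_x$. Markov's inequality gives
$$b(x)\le\mu(x)/n_x.$$

For $u\notin F$, counting arrivals gives
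$$\sum_a\mu(u,a)=\mathbf 1\{u=s\}+\gamma\sum_x\big(\mu(x)-b(x)\big)p(u|x)\big(1-\kappa_Q(x,u)\big).$$
Let $\sigma(a|u)$ be proportional to $\mu(u,a)$, and arbitrary at states of zero mass. Put $\epsilon_x=b(x)/\mu(x)$, with $0/0=0$. The displayed equations are the flow equations of $\sigma$ with abort probabilities $\epsilon_x$. Their solution is unique because $\gamma<1$. Lemma 3(c) now gives
$$\mu^\sigma_{\bar\theta}(x)\le C\mu(x).\tag{4}$$

**Step 3: domination under every simulator in the cell.** Fix $\theta\in Q$ and a pair $x$. Abbreviate $q=P_\theta(\cdot|x)$, $p=p(\cdot|x)$ and $n=n_x$.

On a regular outcome, $v=\sqrt{q/p}-1$ satisfies $v\ge-1/2$ and $|v|\le2/\sqrt{np}$. For $v\ge-1/2$ we have $|\ln(1+v)|\le2|v|$ and $\ln(1+v)\ge v-v^2$. Hence
$$|\ln(q/p)|\le8/\sqrt{np},\qquad \ln(q/p)\ge(q/p-1)-3v^2.$$
Since $\sum_{\rm regular}(q-p)\ge-\sum_{\rm rare}q$, it follows that
$$\sum_{\rm regular}p\ln(q/p)\ge-\sum_{\rm rare}\frac{16}n-\sum_{\rm regular}\frac{12}n\ge-\frac{16S}n.$$

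If $m(h)>0$, all transitions in $h$ are regular. By Cauchy–Schwarz, on any prefix of $h$ the plays of $x$ contribute
$$N_x\sum_{\rm regular}p\ln(q/p)+\sum_{\rm regular}Z_{x,s'}\ln(q/p)\ \ge\ -16SW_x-8\sqrt{SW_x}$$
to the log-likelihood ratio of $\theta$ against $\bar\theta$. Before the last completed play of $x$ in $h$ we have $W_x<2S$, so this contribution is at least $-44S^2$. The last play contributes at least $-\ln4$.

The likelihood ratio of $h$ is therefore at least $c_0=(e^{-44S^2}/4)^{SA}$. Now run $\pi$ in $\mathcal M_\theta$, tossing the interruption coins without acting on them. We conclude that the run begins with $h$, with no interruption inside $h$, with probability at least $c_0m(h)$.

**Step 4: charging the costs.** Costs are nonnegative, so for $\theta\in Q$,
$$J_F(\pi,s)(\theta)\ge c_0\mu(x)c_\theta(x).\tag{5}$$

Fix $(x,s')$ with $\mu(x)>0$. Let $\pi'$ draw a history $h$ ending in $x$ with probability $m(h)/\mu(x)$, and then act as $\pi$ would after $(h,s')$. This policy does not depend on $\theta$.

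For each such $h$, consider the event that the run begins with $h$, is first interrupted on the next transition $(x,s')$, and the episode continues. These events are disjoint. Since $J_F\ge J_{F\cup\{s\}}$, we obtain
$$J_F(\pi,s)(\theta)\ge c_0\gamma\,\mu(x)\,\kappa_Q(x,s')\,P_\theta(s'|x)\,J_{F\cup\{s\}}(\pi',s')(\theta).\tag{6}$$

Multiply (5) and (6) by $w\mathbf 1_Q$, take norms, and sum over $x$ and $s'$. This gives
$$\sum_x\mu(x)\ell^G_Q(x)\le C\|w\mathbf 1_QJ_F(\pi,s)\|.$$
Combine this with (4) and take the supremum over $\bar\theta\in Q$. ∎

### B.2 Proof of Lemma 2

**Step 1: excursions.** Fix $\eta>0$. The set $\mathcal Q$ has finitely many nonempty cells. For each of them, choose some $\bar\theta\in Q$ and a policy $\sigma_Q$ minimizing $\sum_x\mu^\sigma_{\bar\theta}(x)\ell_Q^G(x)$. For each $(x,s')$, also choose a policy $\pi_{Q,x,s'}$ within $\eta$ of the infimum $G_{F\cup\{s\}}(s',w^{Q,x,s'})$.

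A *$Q$-excursion* plays one round of $\sigma_Q$ from $s$. If the round is interrupted on $(x,s')$, it then follows $\pi_{Q,x,s'}$ until it is in $F\cup\{s\}$ or the episode ends. Its expected cost $U_Q(\theta)$ satisfies
$$U_Q(\theta)\le\sum_x\mu^{\sigma_Q}_\theta(x)\Big[c_\theta(x)+\sum_{s'}\kappa_Q(x,s')P_\theta(s'|x)\,J_{F\cup\{s\}}(\pi_{Q,x,s'},s')(\theta)\Big].$$
For $\theta\in Q$, Lemma 3(b) bounds $\mu_\theta^{\sigma_Q}$ by $C\mu_{\bar\theta}^{\sigma_Q}$, which does not depend on $\theta$. The triangle inequality and $\sum_x\mu_{\bar\theta}^{\sigma_Q}(x)\le H$ then give
$$\|w\mathbf 1_QU_Q\|\le C\big(\Phi(Q)+SH\eta\big).\tag{7}$$

**Step 2: the base policy.** Let $\lambda=\lceil C_K\ln H\rceil$. The policy $\hat\pi$ repeats the following whenever it starts at $s$ or an excursion ends at $s$. Here $N_x$ counts the plays of $x$ in previous rounds. Plays made by the policies $\pi_{Q,x,s'}$ are not used.

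1. If $N_x\ge\lambda$, let $n_x$ be the largest power of two not exceeding $\min(H,N_x/\lambda)$. Let $\hat P(\cdot|x)$ be the empirical law of the first $\lambda n_x$ outcomes of $x$.
2. If $N_x<\lambda$, put $n_x=1$ and $\hat P(s'|x)=1/4$ for all $s'$.
3. In the grid of resolution $n$, choose a cell $Q$ with $|\xi_{x,s'}-\hat P(s'|x)^{1/2}|\le\frac12n_x^{-1/2}$ for all $x,s'$. Perform a $Q$-excursion.

Fix the true $\theta$, and draw the outcomes of each pair in advance as an independent sequence. By Fact 3, except with probability
$$2S^2A(1+\log_2H)e^{-\lambda/4}\le H^{-K-2},$$
all the estimates satisfy $|\hat P^{1/2}-P_\theta^{1/2}|\le\frac12n_x^{-1/2}$. This inequality is automatic when $N_x<\lambda$. On this event every chosen cell contains $\theta$.

Call an excursion *valid* if its cell and all earlier cells contain $\theta$. Validity is determined when the excursion starts. From any history, the expected remaining cost is at most $H^2$. Invalid excursions therefore cost at most $H^{-K}$ in total expectation.

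Let $Y$ be the number of valid excursions. Since the horizon is memoryless,
$$J_F(\hat\pi,s)(\theta)\le\mathbb E[Y]\max_{Q\in\mathcal Q}\mathbf 1_Q(\theta)U_Q(\theta)+H^{-K}.\tag{8}$$

**Step 3: counting excursions.** We use a doubling argument similar to that of Jaksch et al. (2010). Every excursion after the first follows an interruption. Condition on the start of a valid excursion, and let $e_x$ be the number of plays of $x$ in its round. By Lemma 3(a),
$$\Pr(\text{interruption at }x)\le\Pr(e_x>n_x)+\frac{16S}{n_x}\mathbb E\min(e_x,n_x)\le17S\,\mathbb E\min(1,e_x/n_x).$$
The choice of $n_x$ gives $2n_x\ge\min(H,(N_x+1)/\lambda)$. Since $\min(1,u)\le\log_2(1+u)$,
$$\min(1,e_x/n_x)\le\frac{2e_x}H+2\lambda\log_2\frac{N_x+e_x+1}{N_x+1}.$$
Summed over rounds and pairs, the right side is at most $2T/H+2\lambda SA\log_2(1+T)$. Jensen's inequality and $\mathbb ET=H$ give $\mathbb E[Y]\le C_K\log^2H$, uniformly in $\theta$.

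Multiply (8) by $w$ and take norms. For the $L^1$ norm, first bound the maximum by the sum. Apply (7) and let $\eta\to0$. ∎

## C Omitted Proofs for Arbitrary Simulator Class

### C.1 Proof of Theorem 4

Use the supremum norm. We prove by induction on $j=S-|F|$ that, for all $s$ and $w$,
$$c_j\Gamma_F(s,w)\le G_F(s,w)\le C_j\log^{2j}(H)\,\Gamma_F(s,w)+C_jH^{2j-2S}.$$
Both $G_F$ and $\Gamma_F$ vanish when $s\in F$, which covers $j=0$.

The map $\operatorname{Val}$ is monotone and positively homogeneous. Adding $\epsilon$ to every cost raises it by at most $H\epsilon$.

The induction hypothesis gives $\ell_Q\le C\ell_Q^G$. Hence $\Gamma_F(s,w)\le C\sup_Q\Phi(Q)$, which is at most $C'G_F(s,w)$ by Lemma 1.

The hypothesis also gives $\ell^G_Q\le C\log^{2j-2}(H)\,\ell_Q+CH^{2j-2-2S}$. Therefore
$$\Phi(Q)\le C\log^{2j-2}(H)\,\Gamma_F(s,w)+CH^{2j-1-2S}.$$
Lemma 2 with $K=2S$ completes the induction, since $\log^2H\le CH$. The case $j=S$ is the theorem. ∎

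### C.2 Proof of Corollary 2

The coefficient can only increase when the class is enlarged. We show by induction on $j=S-|F|$ that some subclass of size at most $(3S^2A)^j$ retains a fraction $4^{-j}$ of $\Gamma_F(s,w)$. There is nothing to prove if this value is zero.

Otherwise, choose $Q$ and $\bar\theta\in Q$ that together attain half of it. For each $x$, choose a simulator attaining half of the first term of (2). For each $(x,s')$, take the subclass that induction provides for the corresponding recursive term.

The union of these choices has at most $1+SA+S^2A(3S^2A)^{j-1}\le(3S^2A)^j$ members. It retains a fraction $\frac12\min(\frac12,4^{1-j})\ge4^{-j}$. Apply Theorem 4 to the class and to the subclass obtained for $(\emptyset,s_1,1)$. ∎

## D Omitted Proofs for Semialgebraic Simulator Class

### D.1 Proofs of Theorem 2 and Corollary 1

Start the recursion with $w=1/B(\cdot,H)$. Every weight that appears has the form
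$$w_y(\theta)=\frac1{B(\theta,H)}\prod_{i=1}^{j}\mathbf 1\{\theta\in Q_i\}P_\theta(s_i'|x_i),\qquad j\le S.\tag{9}$$
Here $y=(Q_1,\dots,Q_j)$ is a real vector, and there are finitely many choices of the transitions $(x_i,s_i')$. These weights are semialgebraic in $(\theta,H,y)$.

The value $V_\theta^*(s)$ is a maximum, over deterministic stationary policies, of rational functions of $(P_\theta,R_\theta,H)$. So the costs are semialgebraic in $(\theta,H)$. Each $\mu_\theta^\sigma$ solves a nonsingular linear system whose coefficients are semialgebraic in $(\theta,H,Q)$.

Definition 1 combines these functions through finitely many sums, products, minima and suprema over semialgebraic sets. The suprema are finite by Theorem 4. By Fact 1(a) and induction, $\Gamma_\emptyset(s_1,w)$ is a semialgebraic function of $H$ whose defining formula can be written down.

Fact 1(c) gives $1+\Gamma_\emptyset(s_1,w)\sim aH^\alpha$ for a computable rational $\alpha\ge0$. For $B=1$, Theorem 4 yields Theorem 2, and $\alpha\le1$ because every gap is at most $H$. For general $B$, Theorem 4 yields the first alternative of Corollary 1 if $\alpha=0$, and the second, with $\delta=\alpha/2$, otherwise. ∎

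### D.2 Proof of Theorem 3

We consider nonnegative functions of $H$ and other variables that are bounded by a constant times a power of $H$. Write $f\lesssim g$ if for every $K$ there is a $C$ such that
$$f\le C\log^C(H)\,(g+H^{-K})$$
uniformly in all the variables. Write $f\approx g$ if $f\lesssim g$ and $g\lesssim f$.

These relations are transitive. They are preserved by suprema, minima, sums of polynomially many terms, multiplication by polynomially bounded factors, and integration over bounded sets.

The next lemma is an elementary, effective substitute for the integration theorem of Comte et al. (2000).

**Lemma 4.** *If $f(H,y,t)$ is semialgebraic and $I$ is a bounded box with rational corners, one can construct a semialgebraic function $f^\sharp(H,y)\approx\int_If\,dt$.*

*Proof.* By Fubini's theorem it suffices to treat an interval. Define
$$f^\sharp(H,y)=\sup\{u|I'|:\ I'\subseteq I\text{ is an interval on which }f(H,y,\cdot)\ge u\}.$$
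This function is semialgebraic and at most $\int_If$. By Fact 1(b), the set $\{t\in I:f\ge u\}$ has length at most $Cf^\sharp/u$. Summing over the powers of two $u$ between $H^{-K}$ and the upper bound on $f$ gives $\int_If\le C_K\log(H)f^\sharp+CH^{-K}$. ∎

Now use the $L^1(\nu)$ norm and the weights (9) with $B=1$. We show by induction on $S-|F|$ that one can construct a semialgebraic function of $(H,y)$ that is $\approx G_F(s,w_y)$. This is trivial for $s\in F$.

Lemma 4 gives such an approximation to $\|w_y\mathbf 1_Qc_\cdot(x)\|$, since the normalization of $\nu$ is a constant. The induction hypothesis gives one for each remaining term of $\ell_Q^G$. Substituting them into $\operatorname{Val}$ yields a function $\hat\Phi\approx\Phi$ that is semialgebraic in $(H,y,Q)$ and vanishes on empty cells.

Every nonempty cell has its center in $I=[-1,2]^{S^2A}$, so a grid has at most $(4\sqrt H)^{S^2A}$ nonempty cells. Put
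$$\Psi(n)=\prod_xn_x^{S/2}\int_I\hat\Phi(n,\xi)\,d\xi.$$
This is the average, over the shift $z$, of the sum of $\hat\Phi$ over the grid of resolution $n$ and shift $z$.

Each $\theta$ lies in at most $3^{S^2A}$ cells of a grid. Summing Lemma 1 over the grid and minimizing over $\pi$ shows that every grid sum of $\Phi$ is at most $C\,G_F(s,w_y)$. Hence $\sup_n\Psi(n)\lesssim G_F(s,w_y)$, where $n$ ranges over $[1,H]^{SA}$.

Conversely, for each dyadic $n$ choose a shift whose grid sum of $\hat\Phi$ is at most $\Psi(n)$. There are at most $(1+\log_2H)^{SA}$ dyadic vectors. Lemma 2 therefore gives $G_F(s,w_y)\lesssim\sup_n\Psi(n)$.

By Lemma 4 and Fact 1(a), $\sup_n\Psi(n)$ is $\approx$ a semialgebraic function that we can construct. This completes the induction.

Thus $\operatorname{Gap}^{\rm DR}(H)\approx f(H)$ for an explicit semialgebraic $f$. Applying Fact 1(c) to $1+f$ gives $\beta$. Finally, $\beta\le\alpha$ because $\operatorname{Gap}^{\rm DR}\le\operatorname{Gap}^*$. ∎

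## E Omitted Proof for Finite Simulator Class

We prove Theorem 1. Constants may now depend on the class. Let $p_0$ be its smallest positive transition probability.

An *exact cell* prescribes the transition laws on a set $\mathcal K$ of pairs and contains the simulators that agree with them. Its interruption probability is $0$ on $\mathcal K$ and $1$ elsewhere. Define $\Gamma^\circ$ by Definition 1, using exact cells.

All members of an exact cell give the same probability to each uninterrupted history. The proof of Lemma 1 therefore applies with no aborts and $c_0=1$. As in Appendix C.1,
$$\Gamma^\circ_\emptyset(s_1,1)\le C\operatorname{Gap}^*(H).$$

There are finitely many nonempty exact cells, and they do not depend on $H$. So $\Gamma^\circ_\emptyset(s_1,1)$ is built from rational functions of $H$ by finitely many sums, products, maxima and minima. For large $H$ it is itself a rational function. If it is unbounded, it is $\Omega(H)$, and the first alternative holds.

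Suppose it is bounded. We construct a policy that pools all its data. A pair enters $\mathcal K$ after $\lceil C\log H\rceil$ plays, and is assigned the law in the class nearest to its empirical law. By Hoeffding's inequality, all assignments are correct with probability at least $1-H^{-2}$. The cost after a wrong assignment thus contributes $O(1)$ in expectation. If the current cell is empty, the policy acts arbitrarily.

The policy keeps a stack of calls, initially holding $(\emptyset,s_1,1)$. For the top call $(F,s,w)$, it plays a round from $s$ with the current exact cell $Q$ and a deterministic minimizing policy $\sigma$. Suppose the round ends at $s'$.

- If $s'\in F\cup\{s\}$, it removes calls until the one with start state $s'$ is on top.
- Otherwise the round was interrupted on some $(x,s')$, and it pushes $(F\cup\{s\},s',w^{Q,x,s'})$.

The stack has depth at most $S$. While the assignments are correct, every call has $w(\theta)\ge p_0^S$ at the true $\theta$. Any pair that can be played in a round has $\mu_\theta^\sigma(x)\ge(\gamma p_0)^S$. By (2), the coefficient of a pushed call is then at most $(\gamma p_0)^{-S}$ times that of its parent. All calls therefore have bounded coefficients, and each round has expected cost at most $\Gamma_F^\circ(s,w)/w(\theta)=O(1)$.

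There are $O(\log H)$ interruptions, since each is a play of a pair outside $\mathcal K$. Each interruption pushes at most one call. Every other round removes a call or ends the episode. Hence there are $O(\log H)$ rounds, and $\operatorname{Gap}^*(H)=O(\log H)$.

Finally, as in Chen et al. (2022, Lemma 1), gaps are nonnegative, so
$$\max_\theta\operatorname{Gap}_\theta(\pi^*_{\rm DR})\le|\mathcal U|\operatorname{Gap}^{\rm DR}(H)\le|\mathcal U|\operatorname{Gap}^*(H).\qquad∎$$

## F Omitted Proof for Fixed Horizon

We prove Theorem 5. Fix $\theta$ and a policy $\pi$, extended arbitrarily to all times. Let $\overline{\operatorname{Gap}}(t)$ be its gap over exactly $t$ steps, and let $\operatorname{Gap}(H)$ be its gap for the geometric horizon. Put
$$\operatorname{Reg}(t)=tg_\theta(s_1)-\mathbb E\sum_{h\le t}R_\theta(s_h,a_h).$$
Then $|\operatorname{Reg}(t)-\overline{\operatorname{Gap}}(t)|\le D$ and $-D\le\operatorname{Reg}(t)\le t$.

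Divide $V^*_{\theta,t+1}(s)\ge\sum_{s'}P_\theta(s'|s,a)V^*_{\theta,t}(s')$ by $t$ and let $t\to\infty$. This shows that $g_\theta(s_t)$ is a supermartingale. The expected reward in steps $t+1,\dots,t'$ is thus at most $(t'-t)g_\theta(s_1)+D$. Hence
$$\operatorname{Reg}(t)\le\operatorname{Reg}(t')+D\qquad(t\le t').\tag{10}$$

We have $V_\theta^\pi(s_1)=Hg_\theta(s_1)-\mathbb E\operatorname{Reg}(T)$. The infimum of $\mathbb E\operatorname{Reg}(T)$ over policies lies in $[-D,2D]$. For the upper bound, apply (10) to an optimal $t'$-step policy and let $t'\to\infty$. Therefore
$$|\operatorname{Gap}(H)-\mathbb E\operatorname{Reg}(T)|\le2D.$$

For integer $H$ we have $\Pr(T\ge H)\ge1/e$. By (10), $\mathbb E\operatorname{Reg}(T)+D\ge\Pr(T\ge H)\operatorname{Reg}(H)$, so
$$\overline{\operatorname{Gap}}(H)\le3\operatorname{Gap}(H)+10D.\tag{11}$$
A geometric time $T'$ of mean $H'\le H$ has $\mathbb E[T';T'>H]\le2He^{-H/H'}$. Using (10) on the event $T'\le H$ gives
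$$\operatorname{Gap}(H')\le\overline{\operatorname{Gap}}(H)+4D+2He^{-H/H'}.\tag{12}$$

Both inequalities hold for every $\theta$ and $\pi$, so they pass to the optimal worst-case and average gaps. Inequality (11) transfers the upper bounds. Inequality (12) with $H'=H/(2\ln H)$ transfers the lower bounds. A linear lower bound is preserved by taking $H'=H/K$ for a large constant $K$. The last display of Appendix E holds unchanged for a fixed horizon. ∎

## G Lower Bounds

### G.1 Proof of Proposition 1

Let $0<\alpha<1$, $r=\alpha/(2-2\alpha)$ and $\theta\in[-1,1]$. There are two waiting states $u_+,u_-$ and two absorbing states, *win* and *lose*. The episode starts at $u_+$. Only *win* gives a reward, equal to $1$. In a waiting state:

- the action *test* leads to $u_+$ with probability $\frac12+\frac14\operatorname{sgn}(\theta)|\theta|^r$, and otherwise to $u_-$;
- the action $\pm$ leads to *win* with probability $\frac12\pm\frac\theta4$, and otherwise to *lose*.

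This class is semialgebraic and satisfies Assumption 1 with $D=1$. A test costs between $1/3$ and $3/4$. Choosing the wrong sign costs $(H-1)|\theta|/2$.

For the upper bound, test $n=\lceil H^\alpha\rceil$ times and follow the majority. By Hoeffding's inequality, the gap is at most
$$n+H|\theta|e^{-n|\theta|^{2r}/8}=O\big(n+Hn^{-1/(2r)}\big)=O(H^\alpha).$$

For the lower bound, take $\theta=\pm H^{\alpha-1}$ and $n=\lfloor H^\alpha\rfloor$. The two laws of $n$ test outcomes have relative entropy at most $\frac43n|\theta|^{2r}\le\frac43$. By the Bretagnolle–Huber inequality, their pointwise minimum has mass at least $\frac12e^{-4/3}$.

The episode independently lasts at least $n$ steps with probability at least $1/4$. On this event, fix the outcomes and the policy's random choices. The policy either tests $n$ times or chooses a sign that is wrong for one of the two parameters. The two gaps therefore sum to $\Omega(\min(n,H|\theta|))=\Omega(H^\alpha)$.

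Removing the test action gives $\alpha=1$, and a single simulator gives $\alpha=0$. ∎

### G.2 Proof of Proposition 2

The *value* of a probabilistic automaton is the supremum of its acceptance probabilities over finite words. It is undecidable whether this value equals $1$ (Gimbert and Oualhadj, 2010).

Given an automaton, build two simulators indexed by a bit $\theta$. The agent feeds letters to the automaton, receiving no observations and no reward. When it chooses to stop, the bit is revealed if and only if the automaton accepts. The agent then guesses the bit. A correct guess earns reward $1$ in every later step, and a wrong guess earns nothing.

An agent that knows $\theta$ earns $H-O(1)$. If the value is $1$, then for every $\delta>0$ some fixed word gives gap at most $\delta H+O_\delta(1)$. If the value is $v<1$, then under a uniform bit every policy guesses correctly with probability at most $(1+v)/2$. Its worst-case gap is then at least $(1-v)H/2-O(1)$. Thus $\operatorname{Gap}^*(H)=o(H)$ exactly when the value is $1$. ∎
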